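\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{d_{KL}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\bf A Simple Proof of Posterior Consistency\\ for Pyramid Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pyramid quantile regression is a Bayesian model in which non-crossing quantile planes are drawn through independent quantile pyramids. Rodrigues, Dortet-Bernadet and Fan gave conditions under which the true density is in the Kullback-Leibler support of the prior, and the posterior is almost surely Hellinger consistent whenever the number of quantiles tends to infinity more slowly than the sample size. Their argument adapts two proofs of Hjort and Walker. We give a short, self-contained proof of both results, for any number of covariates and with the same growth condition. Consistency follows from a martingale inequality and a count of rounded quantile sequences. The support property is reduced by convexity to a single pyramid. One of the four regularity conditions turns out to be redundant, while an example shows that the standing assumption on the variances of the pyramids cannot be omitted.
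\end{abstract}

\section{Introduction}

Linear quantile regression, introduced by Koenker and Bassett (1978), describes the quantiles of a response $Y$ as affine functions of a vector $X$ of $P$ covariates. A Bayesian model for all quantile levels at once induces a prior on conditional densities, and one can ask whether its posterior concentrates at the truth. Yang and Tokdar (2017) obtained weak consistency for a model based on Gaussian processes. Rodrigues, Dortet-Bernadet and Fan (2016), hereafter RDF, proposed a model based on the quantile pyramids of Hjort and Walker (2009). Their main theoretical result, Proposition 2, is Hellinger consistency for pyramids whose depth $M_n$ satisfies $M_n\to\infty$ and $2^{M_n}/n\to0$. It rests on their Proposition 1, which concerns Kullback-Leibler (KL) support.

The proofs of RDF are written for $P=1$. They transfer smoothness and boundedness conditions to every covariate value, split the KL divergence by a random change of quantile level, and bound the two parts by following the proof of Proposition 3.1 of Hjort and Walker (2009). For consistency they check a continuity property and refer to the proof of Proposition 7.1 of the same article. A complete argument along these lines thus consists of those two proofs and their adaptation to regression. The model has since been extended to splines (Rodrigues et al. 2017) and to dependent pyramids (An and MacEachern 2023), but we know of no other proof of the two propositions.

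Our proof has three ingredients. First, the divergence between densities is small exactly when the reversed divergence between quantile densities is small. The latter is convex in the quantile functions, so the covariates are dealt with in one line. Second, the reciprocals of the finite-level densities, multiplied by the centring density, form a martingale. This lets the ordinary strong law of large numbers handle a prior that changes with $n$. Third, $k$ ordered quantiles rounded to a grid of $O(k)$ points have only $e^{O(k)}$ possible values, and one binomial test for each value is enough. No support or consistency theorem is quoted.

Several of the devices are borrowed. Bounding the posterior by means of tests and KL neighbourhoods is the method of Schwartz (1965); see Bariletto and Walker (2026) for a recent account. Our tests are related to the partition tests of Barron (1989) and the upper brackets of Barron, Schervish and Wasserman (1999). Domination of the logarithm of a density martingale is used in Barron (1985). Treating the first levels of a tree separately from the others goes back to Lavine (1994). Lemma \ref{dual} develops the comparison of divergences made by Hjort and Walker (2009), and its first step, continuity of inversion, is known from Solecki (1999).

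Section \ref{sec:pyr} sets up the pyramids, and Section \ref{sec:reg} gives the regression model and the two propositions. Section \ref{sec:ex} contains the example and Section \ref{sec:dis} some closing remarks. The propositions are proved in the Appendix.

\section{Quantile pyramids on the unit interval}\label{sec:pyr}

Let $V_{mj}$, $m\ge1$, $j=1,3,\dots,2^m-1$, be independent variables in $(0,1)$. A quantile pyramid $U$ is defined by $U(0)=0$, $U(1)=1$ and
\[
U(j/2^m)=(1-V_{mj})\,U((j-1)/2^m)+V_{mj}\,U((j+1)/2^m).
\]
Write $U^m$ for the linear interpolation of the values at level $m$, $u^m$ for its derivative, and $\Pi$ for prior probability.

RDF work with pyramids centred on the uniform distribution, and assume the conditions of Hjort and Walker for absolute continuity. With $\sigma_m^2=\max_j\mathrm{Var}(V_{mj})$, these are
\begin{equation}
\EE V_{mj}=1/2,\qquad \sum_m\sigma_m^2<\infty. \tag{V}
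\end{equation}
We keep (V) as a standing assumption. Proposition 2.2 of Hjort and Walker (2009) states that under (V), almost surely, $u^m$ converges a.e.\ to a function $u$ and $U(t)=\int_0^tu$.

For each $t$, $u^m(t)$ is a product of $m$ independent factors of the form $2V_{lj}$ or $2(1-V_{lj})$, each of mean one. Hence $u=u^mW_m$, where $W_m$ is independent of the first $m$ levels and
\begin{equation}\label{tail}
\EE W_m(t)=1,\qquad \mathrm{Var}\,W_m(t)\le\eta_m:=\prod_{l>m}(1+4\sigma_l^2)-1\longrightarrow0 .
\end{equation}
Chebyshev's inequality gives $\Pi(u(t)<c)\le4\eta_m+\Pi(\min u^m<2c)$ for every $m$, so that
\begin{equation}\label{tight}
\lim_{c\downarrow0}\ \sup_t\ \Pi(u(t)<c)=0 .
\end{equation}
In particular $u>0$ a.e., almost surely.

\section{The regression model and its consistency}\label{sec:reg}

\subsection{The quantile planes}

The covariate has a density $f_X$ carried by a simplex with vertices $x^0,\dots,x^P$, called the pivots. Let $w_0(x),\dots,w_P(x)$ be the barycentric coordinates of $x$. Each pivot has a centring distribution function $H_p$, with quantile function $G_p$, and a pyramid $U_p$. The pyramids are independent. The conditional quantile function at $x$ is
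\begin{equation}\label{planes}
Q_x=\sum_{p=0}^Pw_p(x)Q_p,
\end{equation}
where $Q_p=G_p\circ U_p$. We write $q_x=Q_x'$, $F_x$ and $f_x$ for the corresponding quantile density, distribution function and density. A subscript $p$ stands for $x=x^p$.

Joint densities are taken with respect to $\nu(dx,dy)=f_X(x)\,dx\,dy$, so that $f(x,y)=f_x(y)$. This convention affects neither the posterior nor the quantities
\[
\KL(f,g)=\int f\ln(f/g),\qquad d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .
\]
We also apply $\KL$ to quantile densities on $(0,1)$.

The observations $(X_i,Y_i)$ are independent with law $\PP^*$ and density $f^*$. As in RDF, the true quantile functions $Q_x^*$ satisfy Equation \ref{planes} and have quantile densities $q_x^*$, and $u_p^*$ denotes the quantile density of $U_p^*=H_p\circ Q_p^*$.

\subsection{The finite-level likelihood and posterior}

Let $H_x$ and $h_x$ be the distribution and the density with quantile function $\sum_pw_p(x)G_p$, and put $h(x,y)=h_x(y)$. At level $m$ the likelihood of RDF rescales the centring density so that each cell between consecutive quantiles has mass $2^{-m}$:
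\begin{equation}\label{lik}
f^m(x,y)=\frac{h_x(y)}{2^mH_x(I_j(x))}\quad\text{for }y\in I_j(x)=\big(Q_x((j-1)/2^m),\,Q_x(j/2^m)\big].
\end{equation}
This is their Equations 7 and 8, written for a general centring distribution. Uniform centring gives the random histogram of Hjort and Walker. The prior $\Pi_m$ is the law of $f^m$. With $R_n(g)=\prod_{i\le n}(g/f^*)(X_i,Y_i)$, the posterior is
\begin{equation}\label{post}
\Pi_m\big(A\mid(X_i,Y_i)_{i\le n}\big)=\frac{\int_{\{f^m\in A\}}R_n(f^m)\,d\Pi}{\int R_n(f^m)\,d\Pi}.
\end{equation}

\subsection{Support of the prior and Hellinger consistency}

The conditions of RDF, imposed at each pivot $p=0,\dots,P$, are as follows.
\begin{description}
\item[(A)] $\Pi(\KL(u_p,u_p^*)<\epsilon)>0$ for every $\epsilon>0$.
\item[(B)] For every $\delta>0$ there is $\epsilon>0$ such that $\int_0^1\ln\{q_p^*(\tau(t))/q_p^*(t)\}\,dt<\delta$ whenever $\tau:(0,1)\to(0,1)$ is measurable and $\sup_t|\tau(t)-t|<\epsilon$.
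\item[(C)] The density $f_p^*$ is bounded.
\item[(D)] The function $G_p$ is absolutely continuous.
\end{description}
We shall see after Lemma \ref{cond} that (A)--(C) imply (D), as well as the existence of all the densities above. We can therefore omit (D), which RDF assume in the first proposition.

\begin{proposition}\label{support}
If (A)--(C) hold, then $\Pi(\KL(f^*,f)<\epsilon)>0$ for every $\epsilon>0$.
\end{proposition}

\begin{proposition}\label{consistency}
Suppose that (A)--(C) hold, that $M_n\to\infty$ and that $2^{M_n}/n\to0$. Then, for every $\epsilon>0$,
\[
\Pi_{M_n}\big(\{g:d_H^2(f^*,g)<\epsilon\}\mid(X_i,Y_i)_{i\le n}\big)\longrightarrow1\quad\text{almost surely.}
\]
\end{proposition}

\section{An example}\label{sec:ex}

The appendix of RDF invokes only a consequence of (V), namely that the centred pyramids are almost surely absolutely continuous. The following example, which is not used in the proofs, shows that Proposition \ref{support} is false under that weaker assumption, even when all of (A)--(D) hold.

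Let every $f_x^*$ be uniform on $[0,1]$. Let every centring density equal $3\cdot2^{-i}$ on $D_i=(2^{-i},2^{1-i}]$, $i\ge1$, and drop the index $p$. Then (B)--(D) hold, $u^*=h$, and $G'(s)\ge1/(3\sqrt s)$.

Take each $V_{mj}$ symmetric on $\{1/4,1/2,3/4\}$. Define the \emph{usual} value of $|V_{mj}-1/2|$ to be $1/4$ for the first $n_i=\lceil2^{i/2}\rceil$ generations of splits inside each $D_i$, and $0$ for all other splits. Give the usual value probability $1-4^{-m}$. By the Borel--Cantelli lemma only finitely many splits are unusual. So $u$ is a positive step function on each $D_i$, and $U(2^{-i})=\gamma2^{-i}$ for some random $\gamma>0$ and all large $i$. Thus $U$ is absolutely continuous.

To check (A), fix $r$. With positive probability $V_{11}=\dots=V_{r1}=1/4$, all splits inside $D_1,\dots,D_r$ equal $1/2$, and all the others are usual. Then $u=u^*$ on $D_1,\dots,D_r$. For $i>r$ we have $\int_{D_i}u=2^{-r-i}$, and $u/u^*\le2^{i+n_i}$ on $D_i$. Hence $\KL(u,u^*)\le2^{-r}\sum_i2^{-i}(i+n_i)$, which tends to zero as $r\to\infty$.

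On the other hand, almost surely, for all large $i$,
\[
\int_{D_i}u\ln u=\gamma2^{-i}(\ln\gamma+\theta n_i),\qquad\theta=\tfrac14\ln\tfrac12+\tfrac34\ln\tfrac32>0,
\]
and $q=G'(U)u\ge2^{i/2}u/(3\sqrt{2\gamma})$ on $D_i$. The integrals $\int_{D_i}q\ln^+q$ are therefore eventually bounded away from zero, and $\int q\ln q=\infty$ at each pivot. Since $q_x\ge w_p(x)q_p$ for all $p$, we get $\KL(f_x^*,f_x)=\int q_x\ln q_x=\infty$ for every $x$. So $\KL(f^*,f)=\infty$ almost surely.

\section{Discussion}\label{sec:dis}

The proof of Proposition \ref{consistency} uses little about the prior. Once the densities are defined, it needs only a bounded response, the KL support property and $\KL(f^*,h)<\infty$. In particular the $V_{mj}$ need not have densities. Condition (B) serves only to bound $q_p^*$, so both propositions hold under (A) for any true pivotal densities that are bounded away from zero and infinity on an interval, however irregular.

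If the centring densities are also bounded away from zero and infinity, as for a truncated Normal, then (V) can be replaced by almost sure absolute continuity of the $U_p$ and their inverses. Indeed $\KL(f_p^*,h_p)$ is then plainly finite. Lemma \ref{dual} applies to the quantile functions $U_p^*$ and $U_p$, and the KL divergence is unchanged by the map $G_p$, so (A) gives the support property at each pivot directly.

RDF mention, but do not adopt, a second likelihood $\hat f^m$, obtained by putting $Q_p=G_p\circ U_p^m$ in Equation \ref{planes}. Our proof covers it when each $G_p'$ is continuous and positive on $[0,1]$. Let $f^m$ be the histogram with the same quantiles, that is, Equation \ref{lik} with $h_x$ replaced by a uniform density. For each $\eta>0$ there is $\delta>0$ such that $|\ln(\hat f^m/f^m)|\le\eta$ on every cell over which all the $U_p$ increase by less than $\delta$. For fixed pyramids all cells eventually have this property, so the bound on the denominator carries over. At most $(P+1)/\delta$ cells ever fail to have it, so $\|\hat f^m-f^m\|_1\to0$ uniformly over the pyramids, and the same test sets bound the numerator.

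\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

An, H. and S. N. MacEachern (2023). A process of dependent quantile pyramids. arXiv:2306.02126.

Bariletto, N. and S. G. Walker (2026). Posterior consistency of infinite Gaussian mixtures with Kullback-Leibler support. arXiv:2612.37389.

Barron, A. R. (1985). The strong ergodic theorem for densities: generalized Shannon-McMillan-Breiman theorem. {\it Annals of Probability 13}, 1292--1303.

Barron, A. R. (1989). Uniformly powerful goodness of fit tests. {\it Annals of Statistics 17}, 107--124.

Barron, A., M. J. Schervish and L. Wasserman (1999). The consistency of posterior distributions in nonparametric problems. {\it Annals of Statistics 27}, 536--561.

Hjort, N. L. and S. G. Walker (2009). Quantile pyramids for Bayesian nonparametrics. {\it Annals of Statistics 37}, 105--131.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it Journal of the American Statistical Association 58}, 13--30.

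Koenker, R. and G. Bassett (1978). Regression quantiles. {\it Econometrica 46}, 33--50.

Lavine, M. (1994). More aspects of P\'olya tree distributions for statistical modelling. {\it Annals of Statistics 22}, 1161--1176.

Rodrigues, T., J.-L. Dortet-Bernadet and Y. Fan (2016). Pyramid quantile regression. arXiv:1606.05407. Published in {\it Journal of Computational and Graphical Statistics 28} (2019), 732--746.

Rodrigues, T., J.-L. Dortet-Bernadet and Y. Fan (2017). Noncrossing simultaneous Bayesian quantile curve fitting. arXiv:1711.09317.

Schwartz, L. (1965). On Bayes procedures. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete 4}, 10--26.

Solecki, S. (1999). Polish group topologies. In {\it Sets and Proofs}, pp. 339--364. Cambridge University Press.

Yang, Y. and S. T. Tokdar (2017). Joint estimation of quantile planes over arbitrary predictor spaces. {\it Journal of the American Statistical Association 112}, 1107--1120.

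\endgroup

\section*{Appendix}

We use two standard inequalities in the following forms. Pinsker's inequality says that $\|g_1-g_2\|_1^2\le2\ell\,\KL(g_1,g_2)$ for nonnegative functions with the same integral $\ell$. The inequality of Hoeffding (1963) says that a binomial proportion based on $n$ trials exceeds its mean by $s>0$ or more with probability at most $e^{-2ns^2}$, and likewise for the lower tail.

\begin{lemma}\label{cond}
Under (A)--(C) there is $K\ge1$ such that $1/K\le q_p^*\le K$ a.e.\ for every $p$. Moreover $H_p$ has a density $h_p$ carried by the support of $f_p^*$, and $\KL(f_p^*,h_p)=-\int\ln u_p^*<\infty$.
\end{lemma}

\begin{proof}
Drop the index $p$. The lower bound on $q^*$ is (C). Take $\epsilon$ from (B) with $\delta=1$. If $q^*$ were unbounded, some interval $J$ of length less than $\epsilon$ would contain points $v_i$ with $q^*(v_i)\to\infty$. Put $\tau(t)=v_i$ if $t\in J$ and $q^*(t)<q^*(v_i)$, and $\tau(t)=t$ otherwise. Then (B) gives $\int_J\ln^+\{q^*(v_i)/q^*(t)\}\,dt<1$ for all $i$, contradicting Fatou's lemma.

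By Jensen's inequality $\KL(u,u^*)\ge-\ln\int u^*$, so (A) forces $\int u^*=1$. Hence $H=U^*\circ F^*$ has density $h=(u^*\circ F^*)f^*$, and $\KL(f^*,h)=-\int\ln u^*$. The event $E=\{\KL(u,u^*)<1\}$ has positive probability, and on it
\[
\int u\ln^+(1/u^*)\le\int\{u\ln(u/u^*)+u^*+1\}\le3 .
\]
By Equation \ref{tight} there is $c>0$ with $\Pi(u(t)<c)\le\Pi(E)/2$ for all $t$, so $\EE\{u(t)\mid E\}\ge c/2$. Taking expectations given $E$ yields $\int\ln^+(1/u^*)\le6/c$.
\end{proof}

Call a density \emph{regular} on $[a,b]$ if it is positive a.e.\ there and zero elsewhere. Equivalently, its quantile function is absolutely continuous from $[0,1]$ onto $[a,b]$, with a.e.\ positive derivative. Lemma \ref{cond} shows that $h_p$ is regular, which gives (D). This property of quantile functions is preserved by composition and convex combination. So $f_x^*$, $h_x$ and, almost surely, $f_x$ are regular on the same bounded interval, and $1/K\le f_x^*\le K$ there.

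\begin{lemma}\label{dual}
Fix a density $f^*$ on $[a,b]$ with $1/K\le f^*\le K$, and let $f$ range over the regular densities on $[a,b]$. Let $q^*$ and $q$ be their quantile densities. Each of $\KL(f^*,f)$ and $\KL(q,q^*)$ is at most $K$ times the other plus a constant depending only on $K$. Along any sequence, one tends to zero if and only if the other does.
\end{lemma}

\begin{proof}
Suppose that $f\to f^*$ in $L^1$, so that $F\to F^*$ uniformly. For continuous $\phi$ on $[0,1]$ the substitution $t=F(y)$ gives
\[
\|q-\phi\|_1=\int_a^b|1-\phi(F)f|\longrightarrow\int_a^b|1-\phi(F^*)f^*|=\|q^*-\phi\|_1 .
\]
Taking $\phi$ close to $q^*$ shows that $q\to q^*$ in $L^1$. The converse follows by exchanging the roles of $F$ and $Q$.

Let $\psi(s)=s-1-\ln s\ge0$. Since $-\int_a^b\ln f=\int_0^1q\ln q$, and likewise for $f^*$,
\[
\int_a^b\psi(f/f^*)=\KL(q,q^*)+\int_0^1(q-q^*)\ln q^*+\int_a^b\frac{f-f^*}{f^*}.
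\]
The left side is within a factor $K$ of $\int f^*\psi(f/f^*)=\KL(f^*,f)$. The last two terms are together at most $\|q-q^*\|_1\ln K+K\|f-f^*\|_1\le2K\ln K+2K$ in absolute value. If either divergence tends to zero, then so do both norms, by Pinsker's inequality and the first paragraph.
\end{proof}

\begin{lemma}\label{interp}
Assume (A)--(C). Let $f$ be obtained by Equation \ref{planes} from any densities $f_p$ that are regular on the supports of the $f_p^*$, and put $d=\max_p\KL(f_p^*,f_p)$. Then $\KL(f^*,f)$ is finite if $d$ is finite, and tends to zero as $d\to0$. In particular $\KL(f^*,h)<\infty$.
\end{lemma}

\begin{proof}
By joint convexity, $\KL(q_x,q_x^*)\le\max_p\KL(q_p,q_p^*)$. Apply Lemma \ref{dual} at the pivots and then at $x$. It shows that $\KL(f_x^*,f_x)$ is at most $K^2d$ plus a constant, and tends to zero with $d$ for each $x$. Integrate against $f_X$ and use bounded convergence.
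\end{proof}

\noindent{\bf Proof of Proposition \ref{support}}\\
By Lemma \ref{interp} and the independence of the pyramids, it suffices to treat one pivot. We drop its index. Put $\Delta_j=U(j/2^m)-U((j-1)/2^m)=H(I_j)$. Then
\[
\KL(f^*,f^m)=-\int\ln u^*+\sum_j\ln(2^m\Delta_j)\int_{I_j}f^*
\]
is a continuous function of the values $U(j/2^m)$. At $U=U^*$ it equals $\kappa_m=\int\ln(u^{*m}/u^*)$, where $u^{*m}$ averages $u^*$ over the dyadic intervals of level $m$. Since $u^{*m}\to u^*$ a.e., Fatou's lemma applied to $\psi(u^{*m})$ gives $\limsup\kappa_m\le0$.

Choose $m$ with $2\kappa_m+\eta_m<\epsilon$. By (A) and Pinsker's inequality, every uniform neighbourhood of $U^*$ has positive probability, and hence so does the event $\{2\KL(f^*,f^m)+\eta_m<\epsilon\}$. This event is independent of $\{\int W_m^2\le1+\eta_m\}$, which has positive probability by Equation \ref{tail}. Now $f=h/(u\circ F)$ and $f^m=h/(u^m\circ F)$, so $f^m/f=W_m\circ F$. By Jensen's inequality,
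\[
\KL(f^*,f)-2\KL(f^*,f^m)=\int f^*\ln\frac{(f^m)^2}{f^*f}\le\ln\int\frac{(f^m)^2}{f}=\ln\int_0^1W_m^2 .
\]
On the intersection of the two events we therefore have $\KL(f^*,f)<\epsilon$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Proposition \ref{consistency}}\\
Write $\PP_g$ for the law with density $g$. All functions are considered on the common support of $f^*$, $h$ and $f$. We bound the two integrals in Equation \ref{post}.

\medskip
\noindent{\it The denominator.} Fix $\delta>0$ and pyramids for which $\KL(f^*,f)<\delta$. Equation \ref{lik} says that, under $\PP_f$, the ratio $h/f^m$ is the conditional expectation of $h/f$ given $X$ and the index of the level $m$ cell containing $Y$. These cells are nested and shrink to points, so $f^m\to f$ a.e.\ by martingale convergence. Doob's maximal inequality gives $\PP_f(S>s)\le1/s$ for $S=\sup_{m\ge0}h/f^m\ge1$, whence $\int f\sqrt S\le2$. By Jensen's inequality,
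\[
\tfrac12\int f^*\ln S\le\KL(f^*,f)+\ln\int f\sqrt S<\infty .
\]
The functions $Z_m=\sup_{l\ge m}\ln(f^*/f^l)$ decrease to $\ln(f^*/f)$. They are bounded above by $\ln(f^*/h)+\ln S$, which is $\PP^*$-integrable by Lemma \ref{interp} and the last display. So $\int f^*Z_m<\delta$ for some $m$. Since eventually $M_n\ge m$, the strong law for this one function $Z_m$ gives $e^{n\delta}R_n(f^{M_n})\to\infty$ almost surely.

The pyramids in question have positive prior probability by Proposition \ref{support}. Fubini's theorem and Fatou's lemma then give
\begin{equation}\label{den}
e^{n\delta}\int R_n(f^{M_n})\,d\Pi\longrightarrow\infty\quad\text{almost surely, for each }\delta>0.
\end{equation}

\medskip
\noindent{\it The numerator.} Rescale the response so that all supports lie in $[0,1]$, and write $m=M_n$, $k=2^m$. For an integer $N$ to be fixed below, call the array
\[
a_{pj}=\lfloor NkQ_p(j/k)\rfloor,\qquad0\le p\le P,\quad1\le j<k,
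\]
the \emph{type} of the pyramids. Each row is a nondecreasing sequence in $\{0,\dots,Nk\}$, so the number of types is at most
\[
\binom{Nk+k-1}{k-1}^{P+1}\le2^{(P+1)(N+1)k}=e^{o(n)} .
\]

By Equation \ref{planes}, the type confines each $Q_x(j/k)$ to a known closed interval of length $1/(Nk)$. Let $B$ be the set of $(x,y)$ with $y$ in one of these intervals, so that $\nu(B)\le1/N$. The trimmed cells $J_j(x)=\{y\in I_j(x):(x,y)\notin B\}$ depend only on the type. Hence so do
\[
\bar f(x,y)=\begin{cases}h_x(y)/\{kH_x(J_j(x))\},&y\in J_j(x),\\ \infty,&(x,y)\in B,\end{cases}
\qquad\text{and}\qquad T=\{\bar f<f^*\}.
\]
For any $f^m$ of this type, the function $\rho=1-f^m/\bar f$ equals $1$ on $B$ and $H_x(I_j\setminus J_j)/H_x(I_j)$ on $J_j$. Thus $0\le\rho\le1$ and $\int\rho h\le2\PP_h(B)$. Because $\PP^*\ll\PP_h\ll\nu$, we can fix $N$, independently of $n$ and of the pyramids, so large that $\int\rho f^*\le\epsilon/4$.

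On $T$ we have $f^*>f^m$, and off $T$ we have $f^*-f^m\le\rho f^*$. Therefore, whenever $d_H^2(f^*,f^m)\ge\epsilon$,
\[
\PP^*(T)-\PP_{f^m}(T)\ge\int(f^*-f^m)^+-\int\rho f^*\ge\tfrac12d_H^2(f^*,f^m)-\frac\epsilon4\ge\frac\epsilon4 .
\]

Let $\Omega_n$ be the event that, for every type, the proportion of the $n$ observations in $T$ is at least $\PP^*(T)-\epsilon/8$. Put $c=\epsilon^2/32$. By Hoeffding's inequality, $\Omega_n$ fails under $f^*$ with probability at most $e^{o(n)-cn}$, and it holds with probability at most $e^{-cn}$ under any $f^m$ with $d_H^2(f^*,f^m)\ge\epsilon$. By Fubini's theorem the second bound gives
\[
\EE^*\Big[1_{\Omega_n}\int_{\{d_H^2(f^*,f^m)\ge\epsilon\}}R_n(f^m)\,d\Pi\Big]\le e^{-cn}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely for all large $n$, $\Omega_n$ holds and the inner integral is at most $e^{-cn/2}$. Equation \ref{den} with $\delta=c/2$ completes the proof. \hfill$\square$

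\end{document}
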